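# One Reduction for the Hardness and Inapproximability of Circuit Finding in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reverse-engineering a neural network often begins with the search for a small set of neurons that reproduces its behavior. Adolfi, Vilas, and Wareham (2024) showed that, for multi-layer perceptrons, this task is NP-hard, W[1]-hard, and inapproximable in several senses. Their argument combines two graph reductions, an L-reduction resting on the PCP theorem, and a copying construction. We derive all of these conclusions from one small network and one three-paragraph lemma. The only imported facts are the NP-hardness and W[1]-hardness of exact Independent Set. The network has two routes to its output: a cheap one, which exists only if a given graph has a large independent set, and a fallback whose size we choose. Different choices give the different theorems, and also exclude approximation within a factor $|\mathcal M|^{1-\varepsilon}$, where $|\mathcal M|$ is the number of neurons.

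**Keywords:** interpretability; circuit finding; artificial neural networks; computational complexity; parameterized complexity; inapproximability.

> *Perfection is reached when there is nothing left to take away.*
>
> A. de Saint-Exupéry (abridged; 1939)

## Introduction

Every weight of an artificial neural network can be read, and every neuron can be lesioned. One might therefore expect it to be easy to locate the part of a network responsible for a behavior. Adolfi, Vilas, and Wareham (2024; henceforth AVW) formalized this task and showed that it is intractable in the worst case, even when approximate answers are accepted.

Their conclusion is spread over nine theorems and depends on one of the deepest results in complexity theory. Here we show that it has an elementary explanation. Deleting neurons releases others from inhibition, so a network can contain a small circuit that is silent until the right neurons are removed. Choosing which ones to keep amounts to finding an independent set in a graph.

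**Overview.** In **[§1] Circuit Finding and its Hardness Proofs**, we review the existing argument and the ideas we borrow. The problems are stated in **[§2] Conceptualization and Formalization**, and the background in **[§3] Computational Complexity Analyses**. The network and all proofs appear in **[§4] Complexity-Theoretic Results**, where we also correct a misprint in AVW's parameter list. The **[§5] Discussion** compares the two arguments.

## §1 Circuit Finding and its Hardness Proofs

**I. The existing argument.** AVW obtain NP-hardness and W[1]-hardness (their Theorems 1–4) from Clique, with a neuron for each vertex and each edge. To exclude approximation schemes (Theorems 5–6), they simulate Boolean gates in a second reduction, from Vertex Cover, show that it is an L-reduction, and invoke Arora, Lund, Motwani, Sudan, and Szegedy (1998). Additive approximation (Theorems 7–8) requires a third construction, which joins copies of parts of the first. Algorithms that are usually correct or usually fast (Theorem 9) are handled by reference to Wareham (2022).

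**II. Related results.** Adolfi, Vilas, and Wareham (2025) extend the analysis to many other queries. Hadad, Katz, and Bassan (2026) develop circuit-finding algorithms through a duality with hitting sets. We know of no earlier proof of the nine theorems from a single elementary reduction. Polynomial-factor inapproximability is known for the related task of selecting *input features* (Macdonald, Wäldchen, Hauch, & Kutyniok, 2019; Bassan, Eliav, & Gur, 2025; Simas, 2026). Our networks have only one input, so their difficulty lies elsewhere.

**III. Borrowed ideas.** From AVW we keep the device of letting the retained neurons select vertices while the output neuron counts. Expressing conflicts by inhibition is familiar from neural optimization (Hopfield & Tank, 1985). Canceling a selected vertex when a neighbor is also selected resembles a step in Luby's (1986) algorithm. Our fallback is a standard ReLU conjunction (see Barceló, Monet, Pérez, & Subercaseaux, 2020). Creating a gap through a solution that is always available but very expensive is a classical technique (Sahni & Gonzalez, 1976; Halldórsson, 1993). Our contribution is the way these ideas are combined.

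## §2 Conceptualization and Formalization

We use AVW's model and problems.

### §2.1 Neural network architecture

**Definition 1** (Multi-layer perceptron). An *MLP* $\mathcal M$ consists of layers of neurons, with rational biases and rational weights between consecutive layers. The first layer holds the input. Each later neuron adds its bias to the weighted sum of the preceding layer. Hidden neurons then apply $\mathrm{relu}(s)=\max(0,s)$. Output neurons apply $\mathrm{step}(s)$, which is $1$ for $s\ge0$ and $0$ otherwise. The size $|\mathcal M|$ is the number of neurons.

**Definition 2** (Circuit). A *circuit* $\mathcal C$ is a set of neurons of $\mathcal M$, with the biases and connections they inherit. An omitted neuron contributes nothing to the next layer, so we assign it the value $0$. The circuit is *sufficient on* $\mathbf x$ if it contains the output neurons and $\mathcal C(\mathbf x)=\mathcal M(\mathbf x)$. It is *globally sufficient* if it is sufficient on every input.

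Our hardness proofs hold whether inputs are Boolean, rational, or real. They also hold if circuits must retain the input neurons and connect them to the output.

### §2.2 Interpretability queries

**Problem 1.** Minimum Locally Sufficient Circuit (MLSC)

*Input:* An MLP $\mathcal M$, an input $\mathbf x$, and an integer $u\le|\mathcal M|$.

*Question:* Is some circuit of size at most $u$ sufficient on $\mathbf x$?

**Problem 2.** Minimum Globally Sufficient Circuit (MGSC)

*Input:* An MLP $\mathcal M$ and an integer $u\le|\mathcal M|$.

*Question:* Is some circuit of size at most $u$ globally sufficient?

In the optimization versions, an algorithm must return a sufficient circuit of the relevant kind. We write $\mathrm{opt}$ for the least possible size.

## §3 Computational Complexity Analyses

We use the standard notions of polynomial-time reduction (Garey & Johnson, 1979) and fpt-reduction (Downey & Fellows, 2013). A polynomial-time reduction is an fpt-reduction if each parameter of the new instance is bounded by a computable function of the old parameter. Table 1 lists the parameters of interest.

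| Quantity | Given model | Requested circuit |
|---|---|---|
| Depth | $\hat L$ | $\hat l$ |
| Width | $\hat L_w$ | $\hat l_w$ |
| Neurons | $\hat U$ | $\hat u=u$ |
| Input and output neurons | $\hat U_I,\hat U_O$ | $\hat u_I,\hat u_O$ |
| Largest absolute weight and bias | $\hat W,\hat B$ | $\hat w,\hat b$ |

*Table 1: Parameters, in AVW's notation.*

**A problem of known complexity.** We reduce from a single problem.

**Problem 3.** Independent Set

*Input:* A graph $G=(V,E)$ with $n$ vertices, and an integer $1\le k\le n$.

*Question:* Does $G$ have $k$ pairwise nonadjacent vertices?

This is Clique in the complement graph. It is NP-hard (Garey & Johnson, 1979), and W[1]-hard with parameter $k$ (Downey & Fellows, 2013). We assume that every vertex $v$ has a nonempty neighborhood $N(v)$. Adding one vertex adjacent to all others ensures this without changing the answer.

## §4 Complexity-Theoretic Results

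### §4.1 Intractability of optimal solutions

**Theorem 1** (AVW, Theorems 1–2). *MLSC and MGSC are NP-hard.*

The following network proves this theorem and all the later ones.

**The network.** Given $(G,k)$ and an integer $r\ge1$, let $\mathcal M_r$ have one input neuron $x$ and the following further neurons, for $v\in V$ and $1\le i\le r$:

$$
\begin{array}{lll}
\text{first hidden layer:} & a_v=\mathrm{relu}(x), & c_i=\mathrm{relu}(x),\\[6pt]
\text{second hidden layer:} & q_v=\mathrm{relu}\Big(a_v-\sum_{w\in N(v)}a_w\Big),\quad & z=\mathrm{relu}\Big(\sum_i c_i-(r-1)\Big),\\[6pt]
\text{output:} & y=\mathrm{step}\Big(\sum_v q_v+kz-k\Big). &
\end{array}
$$

Connections not shown have weight $0$. The network has $2n+r+3$ neurons and can be built in time polynomial in $n+r$.

**Lemma 1** (Gap).

*(a) If $G$ has an independent set of size $k$, then $\mathcal M_r$ has a globally sufficient circuit of size $2k+2$.*

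*(b) If some circuit of size at most $r$ is sufficient on $x=1$, then $G$ has an independent set of size $k$.*

*Proof.* In the intact network every $q_v$ is $0$, because $v$ has a neighbor. So $\mathcal M_r$ outputs $1$ exactly when $z\ge1$, that is, exactly when $x\ge1$.

(a) Let $I$ be an independent set of size $k$. Keep $x$, $y$, and the neurons $a_v,q_v$ for $v\in I$. No retained $q_v$ is inhibited, so each equals $\mathrm{relu}(x)$. The output is $\mathrm{step}(k\,\mathrm{relu}(x)-k)$, which is again $1$ exactly when $x\ge1$.

(b) Run the circuit on $x=1$, so that every $a_v$, $c_i$, and $q_v$ is $0$ or $1$. The circuit contains $y$ and has at most $r$ neurons, so it omits some $c_i$. Hence $z=0$. Since the output is $1$, at least $k$ vertices have $q_v=1$. No two of them are adjacent, because $q_v=1$ requires $a_v=1$ and $a_w=0$ for all $w\in N(v)$. ■

A globally sufficient circuit is sufficient on $x=1$. Thus, for MGSC and for MLSC with $x=1$ alike,

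$$
\mathrm{opt}\le 2k+2\ \text{ if $(G,k)$ is a yes-instance},\qquad \mathrm{opt}>r\ \text{ otherwise}. \tag{$*$}
$$

The first bound does not depend on $r$, which we are free to choose.

*Proof of Theorem 1.* Take $r=u=2k+2$ in $(*)$. ■

### §4.2 Parameterized intractability

Let
$$\mathcal P=\{\hat L,\hat U_I,\hat U_O,\hat W,\hat B,\hat l,\hat l_w,\hat u,\hat u_I,\hat u_O,\hat w,\hat b\}.$$

**Theorem 2** (AVW, Theorems 3–4). *MLSC and MGSC are W[1]-hard when parameterized by $\mathcal P$, and hence by any subset of $\mathcal P$.*

*Proof.* The instance with $r=u=2k+2$ has four layers of neurons, one input, and one output, with $\hat W=k$ and $\hat B=2k+1$. Each circuit parameter is bounded by the corresponding one of these values or by $u$. So the reduction of Theorem 1 is an fpt-reduction. ■

**Remark** (A misprint). AVW's printed list has the width $\hat L_w$ where $\mathcal P$ has the depth $\hat L$. Their proof concerns depth: it places $|V|+|E|+2$ neurons in four layers, so the width is unbounded.

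In fact, MLSC is fixed-parameter tractable for the printed list. A circuit of size at most $u$ omits an entire layer among any $u+1$ layers, and nothing before that layer affects its output. It therefore suffices to try the at most $2^{(u+1)\hat L_w}$ sets of neurons in the last $u+1$ layers (or in all layers, if there are fewer). Testing each set on all $2^{\hat U_I}$ inputs does the same for Boolean MGSC. The correction is thus necessary unless $\mathrm{FPT}=\mathrm{W}[1]$.

### §4.3 Intractability of approximate solutions

**Multiplicative and additive approximation.** We treat these together.

**Definition 3** (Approximation). A *$(\rho,d)$-approximation algorithm* always returns a sufficient circuit of size at most $\rho\cdot\mathrm{opt}+d$. It is *$d$-additive* if $\rho=1$. A *polynomial-time approximation scheme* (PTAS) provides a polynomial-time $(1+\varepsilon,0)$-approximation algorithm for each fixed $\varepsilon>0$.

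**Theorem 3** (includes AVW, Theorems 5–8). *Unless $\mathrm P=\mathrm{NP}$, neither MLSC nor MGSC has a polynomial-time $(\rho,d)$-approximation algorithm for any constants $\rho\ge1$ and $d\ge0$. In particular, neither has a PTAS or a polynomial-time $d$-additive algorithm.*

*Proof.* Round $\rho$ and $d$ up to integers and take $r=\rho(2k+2)+d$. By $(*)$, the circuit returned on $\mathcal M_r$ has size at most $r$ exactly when $(G,k)$ is a yes-instance. This decides Independent Set in polynomial time. ■

A larger $r$ gives more than AVW claimed.

**Theorem 4.** *Fix $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, neither MLSC nor MGSC can be approximated within a factor $|\mathcal M|^{1-\varepsilon}$ in polynomial time.*

*Proof.* Put $m=2n+3$ and $r=(2m)^{\lceil1/\varepsilon\rceil}$, which is polynomial in $n$. Then $|\mathcal M_r|\le2r$, $\;2k+2\le m$, and $2m\le r^\varepsilon$. On a yes-instance, the returned circuit has size at most $(2r)^{1-\varepsilon}m\le r$. On a no-instance, its size exceeds $r$. ■

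The exponent cannot be raised to $1$, since returning the whole network achieves the factor $|\mathcal M|$.

**Approximation alternatives.** AVW also consider decision algorithms that occasionally fail. These come in three kinds:

1. Deterministic polynomial-time algorithms that err on few instances. AVW do not quantify this; we allow $2^{s^{o(1)}}$ errors among the instances of length at most $s$ (see Hemaspaandra & Williams, 2012).
2. Randomized polynomial-time algorithms that are correct on each instance with probability at least $2/3$.
3. Randomized algorithms that never err and, on each instance, halt within a polynomial time bound with probability at least $2/3$.

**Theorem 5** (AVW, Theorem 9). *An algorithm of any of these kinds for MLSC or MGSC implies $\mathrm{NP}\subseteq\mathrm{BPP}$. An algorithm of the first kind with only polynomially many errors implies $\mathrm P=\mathrm{NP}$.*

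All three kinds are therefore excluded under the conjectures $\mathrm P\ne\mathrm{NP}$ and $\mathrm P=\mathrm{BPP}$ used by Wareham (2022).

*Proof.* An algorithm of the third kind becomes one of the second if we stop it at its time bound and answer arbitrarily. One of the second kind gives $\mathrm{NP}\subseteq\mathrm{BPP}$ by Theorem 1.

For the first kind we use the standard device of posing one question in many forms (cf. Schöning, 1986). In the instance of Theorem 1, replace the inhibitory weights $-1$ by $-t$, for an integer $1\le t\le2^n$. The proof of Lemma 1 is unchanged. We obtain $2^n$ distinct instances of length polynomial in $n$, all with the same answer as $(G,k)$.

The algorithm errs on $2^{o(n)}$ of them, so a random $t$ gives the right answer with probability $1-o(1)$. If it errs on at most $p(n)$ of them for a polynomial $p$, then the majority answer over $t=1,\dots,2p(n)+1$ is right whenever $2p(n)+1\le2^n$. In both cases, the finitely many small graphs are handled by exhaustive search. ■

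## §5 Discussion

Table 2 compares the two arguments.

| Conclusion | AVW | This paper |
|---|---|---|
| NP- and W[1]-hardness | Clique network | $r=2k+2$ |
| No PTAS | Vertex Cover network, gate simulation, L-reduction, PCP theorem | $r=2(2k+2)$ |
| No $d$-additive algorithm | Third network, built from $d+1$ partial copies | $r=2k+2+d$ |
| No factor $\lvert\mathcal M\rvert^{1-\varepsilon}$ | Not claimed | $r=(4n+6)^{\lceil1/\varepsilon\rceil}$ |

*Table 2: Every entry in the last column is an application of Lemma 1.*

The saving comes from what circuit size is made to measure. In the Vertex Cover reduction it tracks the size of a cover, so the approximation gap must be imported from the graph problem. This is where the PCP theorem enters. In $\mathcal M_r$, the graph only determines whether the cheap route exists, and the cost of the fallback is set separately. Hardness of the exact problem is then enough.

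Like AVW's, these are worst-case results about constructed networks. Our construction uses negative weights, and its weights and biases grow with $k$ and $r$. It therefore does not address monotone networks or networks whose coefficients come from a fixed finite set.

The behavior to be explained, however, could hardly be simpler: on Boolean inputs, $\mathcal M_r$ copies one bit. Restricting attention to simple behaviors will not by itself make circuit finding tractable. Useful guarantees will need assumptions about how the network implements them.
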